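# A Johnson–Lindenstrauss Lemma for Noisy Data, and Subquadratic Batch Nearest Neighbors Close to the Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ arbitrary points of $\mathbb R^d$ after adding Gaussian noise of known variance $\sigma^2$ to each coordinate. Latent nearest neighbors at unit distance remain identifiable until $\sigma$ is about $d^{-1/4}$. Fast search methods break down much earlier, near $d^{-1/2}$. We close most of this gap when the queries arrive as a batch. Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $\ln n\le d\le n^{o(1)}$.

1. Suppose $\sigma\le c_\varepsilon(d\ln n)^{-1/4}(\ln n/d)^{\delta/4}$. In time $n^{2-\delta/7+o(1)}$ we compute points in dimension $O(\varepsilon^{-2}\log n)$ that reproduce **every latent** squared distance $\Delta$ within $\varepsilon\max(1,\Delta)$. No structure is assumed on the latent points.
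2. Consequently, $(1+\varepsilon)$-approximate latent nearest neighbors of $n$ noisy queries, each at distance at least $1$ from the data, can be found in truly subquadratic time. If the latent points span a $k$-dimensional subspace, $k\ge\ln n$, and satisfy a singular value condition like that of Kannan, Shin and Woodruff, then $k$ replaces $d$ in the noise bound.
3. For $\sigma\gg k^{-1/2}$, $k\gg\ln n$ and $n\gg d$, no linear map gives such an embedding in general, even one chosen after seeing the data.

The algorithm needs only a deterministic condition on the noise. Under randomized SETH, no algorithm that works under this condition alone can keep a truly subquadratic running time at $\delta=0$.

## 1 Introduction

Nearest Neighbor Search (NNS) in high dimension is usually done in two steps. One maps the data to a space where near pairs are noticeably closer than far pairs, and then applies a method such as Locality-Sensitive Hashing (LSH). For clean data, a random projection suffices for the first step (Johnson and Lindenstrauss, 1984). For noisy data it preserves the noise along with the signal.

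Abdullah, Andoni, Kannan and Krauthgamer (2014) introduced a semi-random model to explain why data-aware maps do better. Their latent points are arbitrary points of an unknown $k$-dimensional subspace, observed with noise $N(0,\sigma^2I_d)$. They reduce search to clean $k$-dimensional NNS, at noise levels where the noise inside the subspace is negligible. Kannan, Shin and Woodruff (2026) showed that, under a singular value condition, the SVD identifies the latent nearest neighbor up to $\sigma\approx k^{-1/4}$. They also showed that nothing does beyond that level. Their algorithm compares the query with every data point.

This leaves the computational question behind the model: can one search quickly at the noise levels where the answer is identifiable? Write $R=\sigma\sqrt d$ for the length of the noise, reading $k$ for $d$ if an SVD has been applied. Ignoring logarithms, there are three regimes.

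- For $\sigma\ll d^{-1/2}$, the noise is shorter than the distances of interest, and methods for clean data apply.
- For $d^{-1/2}\ll\sigma\ll d^{-1/4}$, each squared distance grows by about $2R^2\gg1$. The nearest neighbor is identifiable, but a latent gap of $1+\varepsilon$ shrinks to $1+O(\varepsilon/R^2)$. For $n$ queries, the exponents of LSH and of the algorithm of Alman, Chan and Williams (2016) tend to $2$.
- For $\sigma\gg d^{-1/4}$, recovery is impossible in general.

We give a truly subquadratic batch algorithm for $d=n^{o(1)}$ that covers the middle regime, up to an arbitrarily small power of $d$. To our knowledge it is the first for arbitrary latent data. It removes the noise from the geometry: the output is a low-dimensional point set with approximately the latent distances, on which algorithms for clean data can be run.

### 1.1 High-level Overview

Let $p_i$ be the latent points and $y_i$ the observations. We call $z_1,\dots,z_n$ an **$\varepsilon$-denoising** if

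$$
\Big|\|z_i-z_j\|^2-\|p_i-p_j\|^2\Big|\le\varepsilon\max\big(1,\|p_i-p_j\|^2\big)\qquad\text{for all }i,j. \tag{1}
$$

Since $\|y_i-y_j\|^2-2R^2$ estimates $\|p_i-p_j\|^2$, a denoising can be found by a semidefinite program with one constraint per pair. The difficulty is to satisfy all these constraints while reading few of them. Sampling alone fails, because it misses isolated close pairs, and those are the pairs that NNS must find.

Let $\tau\approx\sqrt{\ln n/d}$ be the relative error of these estimates. We combine three steps.

First, we look for $z_i$ in the form of a linear image of $y_i$ plus a correction of length $O(R)$. If such a configuration has error $O(\tau)$ on $n^{3/2}$ random pairs, then it has error $O(\tau)$ on all but roughly $n^{3/2}$ pairs.

Second, the matrix of *errors* is then small except for a few outliers, whatever the latent geometry is. This is the setting of Valiant's (2015) method for finding outlier correlations. We use it to list all errors above $\eta=\Theta(\tau^{1-\delta})$ in subquadratic time.

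Third, we repair the listed pairs by a descent method. Repairs can create new errors, which could make the next listing slow. Giving the sampled pairs a large weight in the potential keeps them accurate at every iterate, so every listing is fast.

> **Algorithm 1: Joint denoising** (precise definitions are in Section 2.2)
>
> **Input:** noisy points $y_1,\dots,y_n$ and parameters $R,\tau,\delta$.
>
> 1. Sample $\lceil n^{3/2}\rceil$ pairs. Their constraints, and those keeping the linear map nearly isometric, are the *anchors*.
> 2. Take descent steps until the anchors are nearly satisfied.
> 3. List all pairs whose error exceeds $\eta$.
> 4. If the total excess of the weighted anchors and the listed pairs is at most $\tau$, return the current points.
> 5. Otherwise take one descent step on this excess, and go to 3.

For $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$, put

$$
\sigma_\delta(d)=\min\left\{\frac{\sqrt\varepsilon}{(d\ln n)^{1/4}}\Big(\frac{\ln n}{d}\Big)^{\delta/4},\ \frac{\varepsilon^{1+2\delta}}{\sqrt{\ln n}}\right\}.
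$$

**Theorem 1.1.** *There is an absolute constant $c>0$ with the following property. Let $p_1,\dots,p_n\in\mathbb R^d$ be arbitrary, and let $\sigma\le c\,\sigma_\delta(d)$ be known. With probability at least $1-1/n$, one can compute from the noisy points an $\varepsilon$-denoising in dimension $O(\varepsilon^{-2}\log n)$, in time*

$$
\big(nd+n^{2-\delta/7}\big)\cdot\Big(\frac{(1+\sigma\sqrt d)\ln n}{\varepsilon}\Big)^{O(1)} .
$$

Let $B$ be the $d\times n$ matrix of latent points, and $s_k(B)$ its $k$-th singular value.

**Theorem 1.2.** *Suppose that $B$ has known rank $k$, that $\sigma$ is known, and that*

$$
\sigma\le c\min\Big\{\sigma_\delta(k),\ \frac{\sqrt\varepsilon\,s_k(B)}{\sqrt n+\sqrt d}\Big\}.
$$

*With probability at least $1-1/n$, one can compute an $\varepsilon$-denoising in dimension $O(\varepsilon^{-2}\log n)$ using one SVD and further time $O(ndk)+n^{2-\delta/7}(k\ln n/\varepsilon)^{O(1)}$.*

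**Corollary 1.3.** *Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $d=n^{o(1)}$. Assume the hypotheses of either theorem, with a smaller constant $c$. Suppose the $n$ points are divided into data and queries, and each latent query is at distance at least $1$ from the latent data. With probability $1-O(1/n)$, a $(1+\varepsilon)$-approximate latent nearest neighbor of every query can be found in total time $n^{2-\Omega(\min(\varepsilon,\delta))}$.*

**Remark 1.4 (Reading the bounds).** The two terms of $\sigma_0(k)$ are, up to constants, the two geometric conditions of Kannan, Shin and Woodruff (2026, Theorem 1.1). Their lower bounds show that the scalings $k^{-1/4}$ and $\varepsilon$ cannot be improved. Thus $\delta$ measures the noise tolerance given up for speed. For fixed $\varepsilon$ and $d\ge e^2\ln n$, the choice $\delta=1/\ln(d/\ln n)$ gives up only a constant factor, and the exponent becomes $2-1/(7\ln(d/\ln n))$.

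**Organization:** Section 2 proves these results and compares them with earlier work. Section 3 gives the lower bounds. Postponed proofs are in the appendix.

## 2 Algorithmic Results

### 2.1 The Model and Problem

We observe $y_i=p_i+\xi_i$, where the $\xi_i\sim N(0,\sigma^2I_d)$ are independent and $\sigma>0$. The letters $c,C$ denote absolute constants, and $n$ is at least a large absolute constant. Running times count real arithmetic operations, elementary function evaluations and draws of standard random variables.

We use the Johnson–Lindenstrauss (JL) lemma in its usual form. A scaled Gaussian map to dimension $O(\zeta^{-2}\log m)$ preserves all squared distances among $m$ points within $1\pm\zeta$, with probability at least $1-m^{-2}$. For points in the unit ball, it also preserves inner products within $\pm\zeta$.

The algorithm uses only the following property of the noise.

**Definition 2.1.** Let $R>0$ and $\tau\in(0,1]$. The points $y_i\in\mathbb R^d$ are a **$(\tau,R)$-perturbation** of the points $p_i\in\mathbb R^d$ if $\|y_i-p_i\|\le2R$ for all $i$, and

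$$
\Big|\|y_i-y_j\|^2-2R^2-\|p_i-p_j\|^2\Big|\le\tau\big(\|y_i-y_j\|^2+8R^2\big)\qquad\text{for all }i\ne j .
$$

**Theorem 2.2.** *There is an absolute constant $C_0$ with the following property. Given $\tau$, $R$, $\delta\in[0,1/2]$ and a $(\tau,R)$-perturbation of unknown points $p_i$, with probability at least $1-n^{-2}$ one can compute in time $n^{2-\delta/7}(d\ln n/\tau)^{O(1)}$ points $z_i$ such that*

$$
\Big|\|z_i-z_j\|^2-\|p_i-p_j\|^2\Big|\le C_0\,\tau^{1-\delta}\big(\|p_i-p_j\|^2+R^2\big)\qquad\text{for all }i,j .
$$

### 2.2 Analysis

We first prove Theorem 2.2. Rescale so that $R=1$. Write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $d$, $\ln n$ and $1/\tau$. Set

$$
\eta=640\,\tau^{1-\delta},\qquad N=d+n,\qquad L=d+2 .
$$

If $\eta>1$, the output $z_i=0$ is valid for $C_0\ge640$. So assume $\eta\le1$, and hence $\tau\le1/640$.

**The convex program.** Let $\mathcal K$ be the set of $N\times N$ positive semidefinite matrices with diagonal entries at most $1$. We store $X\in\mathcal K$ as vectors $v_1,\dots,v_N$ with Gram matrix $X$. These define points

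$$
z_i=\sum_{a=1}^d y_{ia}v_a+2v_{d+i}.
$$

For $i\ne j$, put

$$
a_{ij}=\|z_i-z_j\|^2+10,\qquad b_{ij}=\|y_i-y_j\|^2+8,\qquad E_{ij}(X)=\frac{a_{ij}}{b_{ij}}-1 .
$$

Let $c_{ij}=(y_i-y_j,\ 2e_i-2e_j)\in\mathbb R^N$. Then $\|z_i-z_j\|^2=c_{ij}^{\top}Xc_{ij}$ and $\|c_{ij}\|^2=b_{ij}$, so $E_{ij}$ is affine in $X$. It has at most $L^2$ nonzero coefficients, whose absolute values sum to $\|c_{ij}\|_1^2/b_{ij}\le L$.

Let $S$ consist of $\lceil n^{3/2}\rceil$ independent uniformly random pairs. The **anchors** are the functions

$$
E_{ij}(X)\quad(\{i,j\}\in S),\qquad d\,\big(X_{ab}-\mathbf 1_{a=b}\big)\quad(1\le a\le b\le d).
$$

They all obey the same coefficient bounds. Call $X$ **anchored** if every anchor has absolute value at most $2\tau$ at $X$.

Let $X^*\in\mathcal K$ be given by $v_a=e_a$ and $v_{d+i}=(p_i-y_i)/2$, so that $z_i=p_i$. By Definition 2.1, every anchor and every $E_{ij}$ has absolute value at most $\tau$ at $X^*$.

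**Lemma 2.3 (Few exceptions).** *There is $Q=n^{3/2}\,\mathrm{poly}$ such that, with probability at least $1-1/(2n^2)$ over $S$, every anchored $X\in\mathcal K$ has at most $Q$ pairs with $|E_{ij}(X)|>4\tau$.*

The lemma is uniform in $X$, so it applies to iterates that depend on $S$. In the next three lemmas, $\beta\in(0,1/2)$ is the allowed failure probability.

**Lemma 2.4 (Listing).** *Let $X\in\mathcal K$ be anchored and stored in dimension $r$. Suppose at most $Q$ pairs have $|E_{ij}(X)|>4\tau$. Then the pairs with $|E_{ij}(X)|>\eta$ can be listed in time $n^{2-\delta/7}\,r\log(1/\beta)\,\mathrm{poly}$.*

**Lemma 2.5 (Linear optimization).** *Let $W$ be a symmetric $N\times N$ matrix with $s$ nonzero entries, and let $\theta\in(0,1)$. In time $(N+s)(\log(N/\beta)/\theta)^{O(1)}$ one can find $Y\in\mathcal K$, stored in dimension $(\log(N/\beta)/\theta)^{O(1)}$, with*

$$
\langle W,Y\rangle\ge\max_{X\in\mathcal K}\langle W,X\rangle-\theta\sum_{a,b}|W_{ab}| .
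$$

Lemma 2.5 is essentially known (Arora and Kale, 2007; Lee and Padmanabhan, 2020). The appendix proves the form we need.

**The potential.** Set $M=5L/\tau$ and $\Lambda=ML$. Let $q$ be the least even integer with $2^q\ge3N^2$.

A **system** is a list of at most $3N^2$ affine functions $f_\ell$ with tolerances $t_\ell\ge|f_\ell(X^*)|$. Each function must have at most $L^2$ nonzero coefficients, with absolute sum at most $\Lambda$. The **excess** of the system at $X$ is the vector

$$
w_\ell(X)=\operatorname{sign}(f_\ell(X))\,\big(|f_\ell(X)|-t_\ell\big)_+ .
$$

Matrices in $\mathcal K$ have entries in $[-1,1]$, so each $f_\ell$ varies by at most $2\Lambda$ on $\mathcal K$. Also $w(X^*)=0$ and $\|\cdot\|_q\le2\|\cdot\|_\infty$. Hence $\|w(X)\|_q\le4\Lambda$ on $\mathcal K$.

**Lemma 2.6 (Descent).** *Let $\gamma=\tau^2/(32q\Lambda^2)$. Suppose that $X\in\mathcal K$ has $\|w(X)\|_q\ge\tau$, and that we are given the $s$ nonzero coordinates of $w(X)$. One call to Lemma 2.5, with $O(sL^2)$ nonzero entries and $\theta=\tau/(4\Lambda)$, gives $Y\in\mathcal K$ such that*

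$$
\big\|w\big((1-\gamma)X+\gamma Y\big)\big\|_q^2\le(1-\gamma/2)\,\|w(X)\|_q^2 .
$$

We store $(1-\gamma)X+\gamma Y$ by concatenating the two sets of vectors, scaled by $\sqrt{1-\gamma}$ and $\sqrt\gamma$.

**Proof of Theorem 2.2.** Condition on the event of Lemma 2.3. The algorithm has two phases. Each applies Lemma 2.6 until $\|w\|_q\le\tau$, which takes $O(\gamma^{-1}\log(\Lambda/\tau))=\mathrm{poly}$ steps. Each call uses fresh randomness and $\beta=1/(n^2\,\mathrm{poly})$, chosen so that all calls succeed with probability at least $1-1/(2n^2)$. The stored dimension is always $\mathrm{poly}$.

*Phase 1.* Start at $X=0$. The system consists of $Mf$, with tolerance $M\tau$, for each anchor $f$. We compute its excess directly, in time $n^{3/2}\,\mathrm{poly}$ per step.

*Phase 2.* Add to the system every $E_{ij}$, with weight $1$ and tolerance $\eta$. At the start of this phase, the old coordinates of $w$ have $\ell_q$ norm at most $\tau$. Each new coordinate has absolute value at most $2L$. Therefore

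$$
\|w(X)\|_q\le\tau+4L\le5L .
$$

Whenever this bound holds, every anchor $f$ satisfies $M(|f(X)|-\tau)\le5L$, that is, $|f(X)|\le2\tau$. So $X$ is anchored, and Lemmas 2.3 and 2.4 list the at most $Q$ pairs with $|E_{ij}|>\eta$. Evaluating these and the anchors gives all nonzero coordinates of $w(X)$. Lemma 2.6 then decreases $\|w\|_q$, so the bound holds at the next iterate too. By induction, every step takes time $n^{2-\delta/7}\,\mathrm{poly}$.

At termination, $|E_{ij}(X)|\le\eta+\tau$ for every pair. Since $|E_{ij}(X^*)|\le\tau$, we have $b_{ij}\le2(\|p_i-p_j\|^2+10)$, and

$$
\Big|\|z_i-z_j\|^2-\|p_i-p_j\|^2\Big|=b_{ij}\,\big|E_{ij}(X)-E_{ij}(X^*)\big|\le2(\eta+2\tau)\big(\|p_i-p_j\|^2+10\big).
$$

This proves the theorem with $C_0=13000$. ∎

We now return to Gaussian noise.

**Lemma 2.7.** *There is an absolute constant $C_2\ge1$ with the following property. If $C_2\sqrt{\ln n/d}\le\tau\le1$ and $R=\sigma\sqrt d$, then with probability at least $1-n^{-2}$ the $y_i$ are a $(\tau/2,R)$-perturbation of the $p_i$, and $\|\xi_i\|\le1.5R$ for all $i$.*

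**Proof of Theorem 1.1.** Let $C_1=6C_0$ and $d_0=\lceil(C_1C_2/\varepsilon)^{2/(1-\delta)}\ln n\rceil$. Append coordinates of pure noise to reach dimension $d'=\max(d,d_0)$. Since $1/(1-\delta)\le1+2\delta$, the second term of $\sigma_\delta(d)$ gives $\sigma^2d_0\le1$. Put

$$
R=\sigma\sqrt{d'},\qquad\bar R=\max(1,R)\le1+\sigma\sqrt d,\qquad\tau=\Big(\frac{\varepsilon}{C_1\bar R^2}\Big)^{1/(1-\delta)} .
$$

We claim that $\varepsilon/(C_1\bar R^2)\ge C_2(\ln n/d')^{(1-\delta)/2}$. If $\bar R=1$, this follows from $d'\ge d_0$. Otherwise $d'=d$, and it follows from the first term of $\sigma_\delta(d)$. Hence $\tau\ge C_2\sqrt{\ln n/d'}$, and Lemma 2.7 applies.

Apply a JL map of accuracy $\tau/10$ for the $2n$ points $y_i,p_i$. The images of the $y_i$ are a $(\tau,R)$-perturbation of the images of the $p_i$, in dimension $O(\tau^{-2}\log n)$. Apply Theorem 2.2 to them. If $\Delta$ is a squared distance between projected latent points, its error is at most

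$$
C_0\tau^{1-\delta}(\Delta+R^2)\le(\varepsilon/3)\max(1,\Delta).
$$

Finish with a JL map of accuracy $\varepsilon/4$. As $\tau\le\varepsilon$, the three errors compose to at most $(1+\varepsilon/10)(1+\varepsilon/3)(1+\varepsilon/4)-1\le\varepsilon$, which gives (1).

The failure probability is $O(n^{-2})$. The time bound follows from $1/\tau\le(C_1\bar R^2/\varepsilon)^2$. ∎

**Proof of Theorem 1.2.** Let $A$ be the matrix of observations. Draw a matrix $Z$ of independent $N(0,\sigma^2)$ entries, and write $A\pm Z=B+\Xi^\pm$. The matrices $\Xi^+$ and $\Xi^-$ are independent, with independent $N(0,2\sigma^2)$ entries.

Let $U$ be the top $k$-dimensional left singular subspace of $A+Z$, and $P_U$ the projection onto it. Then

$$
\|(I-P_U)B\|\le s_{k+1}(A+Z)+\|\Xi^+\|\le2\|\Xi^+\|\le C\sigma(\sqrt n+\sqrt d).
$$

The last step holds with probability at least $1-n^{-2}$ (Rudelson and Vershynin, 2010, Equation 2.3).

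Each $v$ in the column space of $B$ equals $Bx$ for some $x$ with $\|x\|\le\|v\|/s_k(B)$. Thus $\|(I-P_U)v\|^2\le(\varepsilon/3)\|v\|^2$, and $P_U$ shrinks latent squared distances by at most an $\varepsilon/3$ fraction.

Conditionally on $U$, the columns of $P_U(A-Z)$ are the points $P_Up_i$ plus $k$-dimensional Gaussian noise of variance $2\sigma^2$. Apply Theorem 1.1 to them with accuracy $\varepsilon/3$. ∎

**Proof of Corollary 1.3.** Compute an $(\varepsilon/8)$-denoising. This takes time $n^{2-\delta/7+o(1)}$, including the SVD if one is used. All squared distances from queries to data are preserved within $1\pm\varepsilon/8$.

In dimension $O(\log n)$, LSH answers $n$ queries with approximation $1+\varepsilon/2$ in total time $n^{2-\Omega(\varepsilon)}$, including preprocessing (Har-Peled, Indyk and Motwani, 2012). The resulting latent approximation factor is at most $(1+\varepsilon/2)\sqrt{(8+\varepsilon)/(8-\varepsilon)}<1+\varepsilon$. ∎

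In particular, the answer is exact for each query whose second neighbor is a factor $1+\varepsilon$ farther than its first.

### 2.3 Discussion

**Comparison to prior work.** Abdullah et al. (2014, Theorem 5.1) support online queries, but require $\sigma(k^{3/2}\sqrt{\log n}+(k^3d\log n)^{1/4})\le c\varepsilon$. Kannan et al. (2026) reach $\sigma\approx k^{-1/4}$ with $\Omega(n)$ time per query, and their projected squared distances still contain the term $2k\sigma^2$. That term is harmless in a linear scan, but it destroys the gap that LSH needs.

Landa and Cheng (2022) and Li, Kluger and Landa (2025) correct distances for unknown, heterogeneous noise by working with the full distance matrix. Shao (2022) estimates the norms of clean vectors from sparse sketches of noisy ones. Estimating each distance separately is easy in our model. Our contribution is to realize all the estimates by points in subquadratic time.

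**Connection to the light bulb problem.** Random latent points with one planted close pair give a Gaussian light bulb problem. Valiant (2015) and Karppa, Kaski and Kohonen (2018) solve such problems in subquadratic time when almost all correlations are polynomially smaller than the ones sought. Arbitrary latent data need not have this property, since a constant fraction of the pairs may be almost as close as the nearest ones. Lemma 2.3 supplies the property for the errors of the current embedding, and the anchors maintain it.

Even for random closest pair in dimension $K\log n$, the algorithm of Alman, Andoni and Zhang (2024) has exponent $2-\Omega(\log\log K/\log K)$. Remark 1.4 gives $2-\Omega(1/\log K)$ within a constant factor of the noise level $\sigma_0$, for arbitrary latent points.

**Sources of the tools.** The powering and grouping in Lemma 2.4 come from the light bulb papers above, and the cosine features from Rahimi and Recht (2007). Sampling constraints to leave few violators goes back to Clarkson (1995). Lemma 2.3 resembles the max-norm generalization bounds of Srebro and Shraibman (2005). Lemma 2.6 is a step of the method of Frank and Wolfe (1956). The splitting $A\pm Z$ is standard in selective inference (Rasines and Young, 2023). Andoni and Razenshteyn (2015) reduced worst-case NNS to a random-like case for clean data, by different means.

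**Runtime.** We have not optimized the constant $1/7$. The polynomial overhead is large and the algorithm uses fast matrix multiplication, so we make no practical claim.

**Online queries.** The queries are embedded together with the data. We leave open whether a single query can be answered in truly sublinear time with polynomial space throughout the same noise range.

## 3 Lower Bounds

Algorithm 1 places each point using the others, and it is truly subquadratic only for $\delta>0$. We examine these two features in turn.

### 3.1 Dependence on the other points

Say that a map $f$ from $\mathbb R^d$ to a Euclidean space of any dimension **denoises** an instance if the points $z_i=f(y_i)$ satisfy (1) with $\varepsilon=1/4$.

**Theorem 3.1.** *Let $n$ be divisible by $3$, let $C\ln n\le k\le d$, and let $\sigma^2k\ge10$. There is a distribution on latent instances in a $k$-dimensional subspace for which each of the following holds with probability at least $1-1/n$.*

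*(a) If $n\ge Cd$, no linear map denoises the instance.*

*(b) For any fixed family of at most $e^{n/300}$ measurable maps, no member denoises the instance.*

Part (a) covers all data-aware linear projections, including the SVD. Part (b) covers nonlinear encoders fitted to the data and described by $o(n)$ bits.

Adding $k$ long orthogonal vectors from the subspace makes $s_k(B)$ as large as desired, and leaves the obstruction in place. So these maps stop denoising near $k^{-1/2}$, while the joint embedding of Theorem 1.2 continues to about $k^{-1/4}$.

### 3.2 Dependence on the slack $\delta$

**Theorem 3.2.** *Assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, and fix $C\ge1$ and $\mu>0$. No algorithm running in time $n^{2-\mu}(d\ln n/\tau)^{O(1)}$ can, for every $(\tau,R)$-perturbation given with $\tau$ and $R$, output with probability at least $2/3$ points such that*

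$$
\Big|\|z_i-z_j\|^2-\|p_i-p_j\|^2\Big|\le C\tau\big(\|p_i-p_j\|^2+R^2\big)\qquad\text{for all }i,j.
$$

Thus Theorem 2.2 achieves error $O(\tau^{1-\delta})$ with an exponent below $2$ for every $\delta>0$, while error $O(\tau)$ forces the exponent $2$. The theorem concerns Definition 2.1. We do not prove such a lower bound for independent Gaussian noise.

## A Supplementary Material

### A.1 Postponed Proofs

#### A.1.1 Proof of Lemma 2.3

Let $\zeta=\tau/L$. By the JL lemma, each $X\in\mathcal K$ is entrywise within $\zeta/2$ of the Gram matrix of $N$ vectors of norm at most $2$, in dimension $r=O(\zeta^{-2}\log N)$. Rounding their coordinates to multiples of $\zeta/(10\sqrt r)$ changes each inner product by at most $\zeta/2$. So there is a fixed set $\mathcal N$ of matrices that approximates all of $\mathcal K$ entrywise within $\zeta$, with

$$
\ln|\mathcal N|=O\big(Nr\log(r/\zeta)\big)=n\,\mathrm{poly}.
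$$

Put $Q=\sqrt n\,\ln(2n^2|\mathcal N|)$. Suppose $X'\in\mathcal N$ has more than $Q$ pairs with $|E_{ij}(X')|>3\tau$. Then $S$ misses all of them with probability at most $e^{-Q/\sqrt n}$. By a union bound, with probability at least $1-1/(2n^2)$ this happens for no $X'\in\mathcal N$.

Now let $X$ be anchored, and let $X'$ be its approximation. Each $E_{ij}$ differs by at most $L\zeta=\tau$ between $X$ and $X'$. Thus $|E_{ij}(X')|\le3\tau$ on $S$, and hence on all but $Q$ pairs. On those pairs, $|E_{ij}(X)|\le4\tau$. ∎

#### A.1.2 Proof of Lemma 2.4

Call a pair *quiet* if $|E_{ij}|\le4\tau$, and a *violator* if $|E_{ij}|>\eta$.

**Step 1: Distant pairs are not violators.** Since $X$ is anchored, its upper left $d\times d$ block is within $2\tau$ of the identity in operator norm. The correction $2v_{d+i}-2v_{d+j}$ has norm at most $4$. With $x=\|y_i-y_j\|$, this gives

$$
|a_{ij}-b_{ij}|\le2\tau x^2+9x+18\le2\tau b_{ij}+16\sqrt{b_{ij}} .
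$$

If $b_{ij}\ge\tau^{-2}$, then $|E_{ij}|\le18\tau\le\eta$. So every violator has $b_{ij}/h\in[1/2,1]$ for some power of two $h\in[8,2\tau^{-2}]$. We treat each of these $O(\log(1/\tau))$ scales separately.

**Step 2: Errors as correlations.** For a fixed scale $h$, define

$$
F_{ij}=\tfrac14\big(e^{-a_{ij}/h}-e^{-b_{ij}/h}\big)=\tfrac14e^{-u}\big(e^{-uE_{ij}}-1\big),\qquad u=b_{ij}/h .
$$

For a quiet pair, whatever the value of $u$,

$$
|F_{ij}|\le\tfrac14|E_{ij}|\,ue^{-u/2}\le\tau. \tag{2}
$$

For a violator with $u\in[1/2,1]$,

$$
|F_{ij}|\ge\tfrac14e^{-u}(1-e^{-u\eta})\ge\tfrac18\eta\,ue^{-u}\ge\frac{\eta}{32}=20\,\tau^{1-\delta}. \tag{3}
$$

We construct random variables $\phi_i,\psi_j\in[-1,1]$ with $\mathbb E\,\phi_i\psi_j=F_{ij}$. Draw a fair coin, a uniform angle $\vartheta$, and a vector $\omega\sim N(0,2I/h)$ of the appropriate dimension. These are shared by all indices.

- On heads, set $\phi_i=\cos(\langle\omega,z_i\rangle+\vartheta)$ and $\psi_j=e^{-10/h}\phi_j$.
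- On tails, set $\phi_i=\cos(\langle\omega,y_i\rangle+\vartheta)$ and $\psi_j=-e^{-8/h}\phi_j$.

The expectation is as claimed because

$$
\mathbb E\cos(\langle\omega,x\rangle+\vartheta)\cos(\langle\omega,x'\rangle+\vartheta)=\tfrac12e^{-\|x-x'\|^2/h}.
$$

**Step 3: Amplification.** Let $t$ be the largest integer with $\tau^{-2t}\le n^{1/7}$. If $t=0$, then $n\le\tau^{-14}$ and we check all pairs directly. Otherwise set

$$
D=\lceil\tau^{-2t}\rceil,\qquad g=\lfloor\tau^{-\delta t}\rfloor .
$$

Then $D\le2n^{1/7}$ and $\tfrac12\tau n^{\delta/14}\le g\le n^{1/14}$.

Multiply $t$ independent copies of $\phi_i\psi_j$, and average $D$ independent such products. The result has the form $\hat F_{ij}=\langle\Phi_i,\Psi_j\rangle$ with $\Phi_i,\Psi_j\in\mathbb R^D$. It has mean $F_{ij}^t$ and variance at most $\tau^{2t}$.

By (2), a quiet pair has $\mathbb E\hat F_{ij}^2\le2\tau^{2t}$. By (3), a violator at this scale has $|F_{ij}^t|\ge20g\tau^t$. By Chebyshev's inequality, it then has $|\hat F_{ij}|\ge10g\tau^t$ with probability at least $0.99$.

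**Step 4: Grouping.** Partition the indices into $m=\lceil n/g\rceil$ groups of size at most $g$. Draw independent uniform signs $s_i,s'_j$. For distinct groups $I,J$, let

$$
T_{IJ}=\Big\langle\sum_{i\in I}s_i\Phi_i,\ \sum_{j\in J}s'_j\Psi_j\Big\rangle=\sum_{i\in I,\,j\in J}s_is'_j\hat F_{ij}.
$$

Say that $(I,J)$ *fires* if $|T_{IJ}|\ge10g\tau^t$.

If all pairs in $I\times J$ are quiet, then $\mathbb E\,T_{IJ}^2\le2g^2\tau^{2t}$. So $(I,J)$ fires with probability at most $1/50$.

Suppose instead that $I\times J$ contains a violator $(i,j)$ at this scale. Fix all randomness except $s_i$ and $s'_j$. The average of $s_is'_jT_{IJ}$ over their four values is $\hat F_{ij}$, so one of the four gives $|T_{IJ}|\ge|\hat F_{ij}|$. Hence $(I,J)$ fires with probability at least $0.99/4>1/5$.

Repeat Steps 3 and 4 independently $O(\log(n/(\tau\beta)))$ times. Flag the pairs of groups that fire in more than a tenth of the trials. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the following holds at all scales. Every pair of groups containing a violator at that scale is flagged, and no entirely quiet pair of groups is flagged.

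Evaluate $E_{ij}$ directly within each group and within each flagged pair of groups. This finds exactly the violators.

**Step 5: Cost.** Forming the features costs $nDr\,\mathrm{poly}$ per trial. The numbers $T_{IJ}$ are the entries of an $m\times D$ by $D\times m$ product, where $m\ge n^{13/14}$ and so $D\le2m^{2/13}$.

An $m\times m^{0.17}$ by $m^{0.17}\times m$ product takes $m^2\operatorname{polylog}m$ operations (Coppersmith, 1982; see also Williams, 2014). Each of our products therefore takes time $n^{2-\delta/7}\,\mathrm{poly}$.

At most $2Q$ pairs of groups are flagged per scale. The direct evaluations thus cost $(ng+Qg^2)\,r\,\mathrm{poly}\le n^{23/14}\,r\,\mathrm{poly}$. ∎

#### A.1.3 Proof of Lemma 2.5

We follow the matrix multiplicative weights approach of Arora and Kale (2007). The diagonal constraints are relaxed in $\ell_1$, as in Brandão, Stilck França and Kueng (2022).

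Every vector of norm at most $1$ is the average of two unit vectors in one more dimension. Replacing $W$ by $\frac14\begin{pmatrix}W&W\\W&W\end{pmatrix}$, we may therefore optimize over unit vectors. Discard zero rows, normalize so that $\sum|W_{ab}|=1$, and let $\mathrm{OPT}$ be the optimum. The matrix now has at most $2N$ rows.

Put

$$
\pi_a=\sum_b|W_{ab}|,\qquad\Pi=\operatorname{diag}(\pi),\qquad\tilde W=\Pi^{-1/2}W\Pi^{-1/2}.
$$

Since $|x^\top Wx|\le\sum_a\pi_ax_a^2$, we have $\|\tilde W\|\le1$. Let $\kappa=4/\theta$. For a positive semidefinite $\rho$ of trace $1$, define

$$
\Delta(\rho)=\sum_a|\rho_{aa}-\pi_a|,\qquad\varphi(\rho)=\langle\tilde W,\rho\rangle-\kappa\Delta(\rho).
$$

An optimal solution $X^\circ$ gives $\rho^\circ=\Pi^{1/2}X^\circ\Pi^{1/2}$, with $\Delta(\rho^\circ)=0$ and $\varphi(\rho^\circ)=\mathrm{OPT}$.

*Rounding.* Suppose $\rho$ is the Gram matrix of vectors $x_a$. Put $u_a=x_a/\|x_a\|$, taking any unit vector if $x_a=0$. Then

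$$
\sum_a\|x_a-\sqrt{\pi_a}\,u_a\|^2=\sum_a(\sqrt{\rho_{aa}}-\sqrt{\pi_a})^2\le\Delta(\rho).
$$

The families $(x_a)$ and $(\sqrt{\pi_a}u_a)$ each have total squared norm $1$. Hence

$$
\sum_{a,b}W_{ab}\langle u_a,u_b\rangle\ge\langle\tilde W,\rho\rangle-2\sqrt{\Delta(\rho)}\ge\varphi(\rho)-1/\kappa .
$$

It suffices to find $\rho$, stored in low dimension, with $\varphi(\rho)\ge\mathrm{OPT}-\theta/2$.

*Iteration.* We use the standard regret bound (Arora and Kale, 2007). Let $G_1,\dots,G_T$ be symmetric with $\|G_t\|\le3\kappa$, and let $T\ge\ln(2N)$. Put $\alpha=\sqrt{\ln(2N)/T}/(3\kappa)$, $H_t=\alpha\sum_{s<t}G_s$ and $\rho_t=e^{H_t}/\operatorname{tr}e^{H_t}$. Then

$$
\frac1T\sum_t\langle G_t,\rho_t\rangle\ge\frac1T\sum_t\langle G_t,\rho^\circ\rangle-6\kappa\sqrt{\ln(2N)/T}.
$$

Choose $T=O(\theta^{-4}\log N)$ so that the last term is at most $\theta/4$.

Let $\zeta=\theta/(12\kappa)$. In round $t$ we compute a low-dimensional Gram matrix $\hat\rho_t$ of trace $1$ such that

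$$
\langle J,\hat\rho_t\rangle=(1\pm\zeta)\langle J,\rho_t\rangle\qquad\text{for }J=I+\tilde W\text{ and every }J=e_ae_a^\top. \tag{4}
$$

Put $\chi_a=\operatorname{sign}(\hat\rho_{t,aa}-\pi_a)$ and $G_t=\tilde W-\kappa\operatorname{diag}(\chi)+\kappa\langle\chi,\pi\rangle I$. Then $\|G_t\|\le3\kappa$, and

$$
\langle G_t,\rho^\circ\rangle=\mathrm{OPT},\qquad\langle G_t,\hat\rho_t\rangle=\varphi(\hat\rho_t),\qquad|\langle G_t,\hat\rho_t-\rho_t\rangle|\le(2+\kappa)\zeta\le\theta/4 .
$$

So some round has $\varphi(\hat\rho_t)\ge\mathrm{OPT}-\theta/2$. We round the best $\hat\rho_t$.

*Computing $\hat\rho_t$.* Let $P$ be the Taylor polynomial of $e^{H_t/2}$ of degree $O(\sqrt{T\log N}+\log(1/\zeta))$. Since $\|H_t\|\le\sqrt{T\ln(2N)}$, we have $P^2=(1\pm\zeta/10)e^{H_t}$ in the semidefinite order.

Let $\Gamma$ be a fresh standard Gaussian matrix with $r=O(\zeta^{-2}\log(NT/\beta))$ columns. Take $\hat\rho_t$ proportional to $P\Gamma\Gamma^\top P$. For each positive semidefinite $J$, the weighted chi-squared bound of Laurent and Massart (2000, Lemma 1) gives

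$$
r^{-1}\operatorname{tr}(\Gamma^\top PJP\,\Gamma)=(1\pm\zeta/10)\operatorname{tr}(JP^2),
$$

except with probability $2e^{-cr\zeta^2}$. Applying this to $J=I$ and to the matrices in (4) proves (4).

Computing $P\Gamma$ needs only products with $H_t$, which has $O(N+s)$ nonzero entries. This gives the stated time. ∎

#### A.1.4 Proof of Lemma 2.6

Write $w=w(X)$, $\nu=\|w\|_q$ and $\lambda_\ell=(w_\ell/\nu)^{q-1}$. Since $q$ is even, $\lambda_\ell$ has the sign of $w_\ell$, and $\langle\lambda,w\rangle=\nu$. Hölder's inequality gives $\|\lambda\|_1\le(3N^2)^{1/q}\le2$.

Because $|f_\ell(X^*)|\le t_\ell$, we have $\lambda_\ell(f_\ell(X)-f_\ell(X^*))\ge\lambda_\ell w_\ell$ for every $\ell$. Summing gives

$$
\langle\lambda,f(X^*)-f(X)\rangle\le-\nu .
$$

The affine function $\langle\lambda,f(\cdot)\rangle$ has $O(sL^2)$ nonzero coefficients, with absolute sum at most $2\Lambda$. Lemma 2.5 finds $Y\in\mathcal K$ that minimizes it within $\tau/2\le\nu/2$. Thus $u=f(Y)-f(X)$ satisfies $\langle\lambda,u\rangle\le-\nu/2$ and $\|u\|_q\le4\Lambda$.

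Let $X'=(1-\gamma)X+\gamma Y$. The vector $f(X')-(w+\gamma u)=f(X)-w$ lies within the tolerances. So $|w_\ell(X')|\le|w_\ell+\gamma u_\ell|$ for every $\ell$.

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$, and its gradient at $w$ is $\nu\lambda$. Therefore

$$
\|w(X')\|_q^2\le\nu^2+2\gamma\nu\langle\lambda,u\rangle+(q-1)\gamma^2\|u\|_q^2\le(1-\gamma)\nu^2+\gamma\tau^2/2\le(1-\gamma/2)\nu^2 .\qquad∎
$$

#### A.1.5 Proof of Lemma 2.7

Rescale so that $R=1$, and put $\xi=\xi_i-\xi_j\sim N(0,2I/d)$. Then

$$
\|y_i-y_j\|^2-2-\|p_i-p_j\|^2=2\langle p_i-p_j,\xi\rangle+\big(\|\xi\|^2-2\big).
$$

Since $d\ge C_2^2\ln n$, Gaussian and chi-squared tail bounds give the following with probability at least $1-n^{-2}$. Every $\|\xi_i\|$ is at most $1.5$, and for every pair the right side has absolute value at most $C\sqrt{\ln n/d}\,(\|p_i-p_j\|+1)$.

On this event, $\|p_i-p_j\|+1\le\|y_i-y_j\|+4\le\|y_i-y_j\|^2+8$. Taking $C_2$ large enough completes the proof. ∎

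#### A.1.6 Proof of Theorem 3.1

Fix a $k$-dimensional subspace $V$. Take $n/3$ independent triples of latent points $(p,p,p'')$, where $p$ and $p''$ are independent with law $N(0,P_V/k)$. Denote the observations of a triple by $(y,y',y'')$.

Since $k\ge C\ln n$, with probability at least $1-n^{-2}$ every triple has $\|p-p''\|\ge1$. On this event, a map that denoises must satisfy

$$
\|f(y)-f(y')\|^2\le\tfrac14,\qquad\|f(y)-f(y'')\|^2\ge\tfrac34\qquad\text{for every triple.} \tag{5}
$$

(a) The covariance of $y-y'$ is $2\sigma^2I$. That of $y-y''$ is $2\sigma^2I+2P_V/k\preceq2.2\sigma^2I$. For $n\ge Cd$, both empirical second moment matrices are within a factor $1\pm0.1$ of their expectations, with probability at least $1-4e^{-cn}$ (Rudelson and Vershynin, 2010). Then every linear $f$ satisfies

$$
\sum\|f(y-y'')\|^2\le1.4\sum\|f(y-y')\|^2,
$$

where the sums run over the triples. This contradicts (5).

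(b) Fix $f$. The Gaussian kernel is positive definite, so $e^{-\|f(x)-f(x')\|^2}=\langle\psi(x),\psi(x')\rangle$ for unit vectors $\psi(x)\in\ell_2$. Put

$$
Z=\langle\psi(y),\psi(y')\rangle-\langle\psi(y),\psi(y'')\rangle\in[-1,1].
$$

In a basis adapted to $V$, the coordinate pairs of $(y,y')$ are independent and jointly Gaussian. Their correlations are $0$ or $1/(1+\sigma^2k)\le0.1$. Expanding in Hermite polynomials gives $\operatorname{Cov}(u(y),u(y'))\le0.1\operatorname{Var}u(y)$ for every square-integrable $u$.

Sum this over the coordinates of $\psi$. Since $y$ and $y''$ are independent and identically distributed, we obtain $\mathbb EZ\le0.1$.

On the other hand, (5) forces $Z\ge e^{-1/4}-e^{-3/4}>0.3$ for every triple. By Hoeffding's inequality, this has probability at most $e^{-n/150}$. A union bound over the family completes the proof. ∎

#### A.1.7 Proof of Theorem 3.2

We use the following consequence of Karthik and Manurangsi (2019, Theorem 1.6 and Section 6). We are given $x_1,\dots,x_n\in\{0,1\}^D$ with $D=n^{o(1)}$, and an integer $1\le\alpha\le D$. For any constant $G$, SETH rules out distinguishing these two cases in time $n^{2-\Omega(1)}$:

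- some pair has inner product at least $\alpha$;
- every pair has inner product less than $\alpha/G$.

Suppose the algorithm in the theorem exists, and take $G=20C$. Call a pair *heavy* if its inner product is at least $\alpha/G$. Heavy pairs can be checked directly, so it suffices to find one in the first case.

**Isolation.** Test $n^{3/2}\ln n$ random pairs. This succeeds with high probability unless there are at most $\sqrt n$ heavy pairs, which we now assume.

Fix a pair $\{i^*,j^*\}$ with inner product $\alpha'\ge\alpha$. We try all of the at most $D$ values of $\alpha'$. Randomly partition the indices into groups of size about $b=n^{1/4}$, and process the union of every two groups. With probability $1-O(n^{-1/4})$, some union contains $i^*$ and $j^*$ but no other endpoint of a heavy pair. Consider that union.

**The instance.** Draw random unit vectors $u_i$ in dimension $O(G^2D^2\log n)$. With high probability, $|\langle u_i,u_j\rangle|\le1/(4GD)$ for all $i\ne j$. Define

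$$
y_i=\Big(\frac{x_i}{\sqrt{4D}},\ \sqrt{1-\frac{\|x_i\|^2}{4D}}\;u_i\Big),\qquad\theta=\frac{\alpha'}{4D}\le\frac14,\qquad R^2=1-\theta,\qquad\tau=\frac\theta G .
$$

The $y_i$ are unit vectors, so $\|y_i-y_j\|^2-2R^2=2\theta-2\langle y_i,y_j\rangle$. The special pair has $\langle y_i,y_j\rangle=\theta\pm\tau$. Every other pair in the union has $|\langle y_i,y_j\rangle|\le2\tau$.

For the analysis, put $p_i=(0,\sqrt\theta\,u_i)$, except that $p_{j^*}=p_{i^*}$. Every pair other than the special one has $\|p_i-p_j\|^2=2\theta\pm\tau/2$. Hence all pairs in the union satisfy

$$
\Big|\|y_i-y_j\|^2-2R^2-\|p_i-p_j\|^2\Big|\le5\tau\le8R^2\tau .
$$

Also $\|y_i-p_i\|\le3/2\le2R$. So the $y_i$ are a $(\tau,R)$-perturbation of the $p_i$. Both their dimension and $1/\tau$ are $n^{o(1)}$.

**Finding the pair.** Run the assumed algorithm on each union, stopping it at its time bound. On the union above, with probability at least $2/3$ its errors are at most $2C\tau=\theta/10$. In its output, the special pair then has squared distance at most $\theta/10$, and every other pair has squared distance at least $\theta$.

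A JL map, followed by LSH with approximation $2$, finds the special pair. This takes time $b^{3/2}n^{o(1)}$ plus time nearly linear in the size of the output. The total time is

$$
n^{o(1)}\Big(n^{3/2}+(n/b)^2\big(b^{2-\mu}+b^{3/2}\big)\Big)=n^{2-\Omega(1)} .
$$

A constant number of repetitions raises the success probability above $2/3$, contradicting randomized SETH. ∎
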